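\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\eps}{\epsilon}

\title{Near-Optimal Schedules for Non-Preemptive Processing of Jobs with Decaying Value under a Tail Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the non-preemptive scheduling of $J$ jobs with independent random service times on $N$ identical servers, where each job earns a reward that is an arbitrary non-increasing function of its completion time. Chan and Bambos showed that a greedy schedule is within a factor $2+\Delta$ of the optimal adaptive policy, where $\Delta$ is the expected largest service time divided by the smallest expected service time.

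For a system that starts with all servers free, we replace $2+\Delta$ by $1+\eps$, using a different policy. For fixed $\eps$ and bounded $\Delta$, the policy is computed in time polynomial in $J$ and the time horizon, for any number of servers. The same holds with no bound on $\Delta$ under a tail condition, which covers deterministic and geometric service times and any family with bounded coefficient of variation. With no tail condition, we obtain a factor arbitrarily close to $(1-(N/(N+1))^N)^{-1}$, which is at most $9/5$ for $N\ge2$.
\end{abstract}

\section{Introduction}

A buffer holds $J$ jobs, which are to be served by $N$ identical servers in slotted time. Job $j$ needs a random number $\sigma_j$ of slots. The scheduler knows the distribution of $\sigma_j$, but learns its value only by running the job, and a running job cannot be interrupted. Finishing job $j$ at time $t$ earns $w_j(t)\ge0$, where $w_j$ is non-increasing. The objective is the expected total reward.

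Chan and Bambos \cite{CB} introduced this problem. They proved that the greedy policy, which starts a job of largest expected reward per unit of expected service time, loses at most a factor
\[
2+\Delta,\qquad \Delta=\frac{E[\max_j\sigma_j]}{\min_jE[\sigma_j]}\ge1 .
\]
This factor is never below $3$, and it is a constant only when $\Delta$ is bounded. We ask how much of the loss is unavoidable for an efficient policy.

Three things make a near-optimal policy hard to find. Rewards may drop abruptly, so time cannot be rounded. The best action on one server depends on what has just been observed on the others. Finally, an optimal policy remembers which jobs it has used, and there are $2^J$ possibilities. Our policy keeps time exact and shrinks this memory to a logarithmic number of bits.

\subsection{Applications}

The model was proposed for patient triage, delay-sensitive packet transmission and perishable goods \cite{CB,MCB}. In such settings short and long jobs often share the same servers. A minor procedure and a major operation may differ in expected length by orders of magnitude, although each is moderately variable relative to its own mean. Then $\Delta$ is large and the greedy guarantee says little. Our tail condition compares each service time with its own mean, and so covers this situation.

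\subsection{Literature Review}

Master, Chan and Bambos \cite{MCB} extended \cite{CB} to other myopic rules. Their general guarantees also grow with the heterogeneity of the service times, and they left open whether $2+\Delta$ is tight. Both papers obtain a factor $2$ for identically distributed service times.

With one server and a common deadline, the problem is the stochastic knapsack problem \cite{DGV}. There a factor $1+\eps$ is known if the deadline may be extended by a factor $1+\eps$ \cite{BGK,LY}. Ma \cite{Ma} rounds a time-indexed linear program so that each job is started at each time with nearly half of the prescribed probability. His method applies to our problem when $N=1$ and gives a factor $2+\eps$, the best earlier polynomial-time guarantee that we know of for that case. With one server and deterministic service times, the problem is the generalized incremental knapsack problem. Faenza, Segev and Zhang \cite{FSZ} give a factor $2+\eps$ for it in polynomial time and $1+\eps$ in quasi-polynomial time. They allow times to be encoded in binary, whereas we follow \cite{Ma} and count the horizon as part of the input size.

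When $N$ is large, independent rounding of a linear program is nearly optimal; see \cite{FNS} for this argument with random durations. Treating few and many servers separately is standard in deterministic throughput maximization with release times \cite{ILM,AGTW,CKK}. The ratio $1-(N/(N+1))^N$ appears for that problem in \cite{BGNS}.

We use several known ideas: shifting \cite{HM}, which is also used to separate scales in \cite{FSZ}; grouping by quantiles \cite{FL}; running stochastic jobs in blocks \cite{BGK,LY}; and color-coding \cite{AYZ}. The main new step is a coupling, in Section~\ref{ssec:imitate}, by which logarithmically many fixed batches imitate an optimal adaptive policy on several servers without any extension of deadlines.

\subsection{Summary of Results}

All our guarantees are for the system started at time $0$ with every server free, and running times are polynomial in $J$ and the horizon $T$. (The bound of \cite{CB} is also stated for states with jobs in progress.)

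The main result, Theorem~\ref{th:main}, is a $(1+\eps)$-approximation for any number of servers under the tail condition of Assumption~\ref{as:tail}. The condition holds whenever $\Delta$ is bounded, that is, whenever $2+\Delta$ is a constant. It also holds for service times with bounded coefficient of variation and arbitrary means. The degree of the polynomial depends on $\eps$ and on the tail condition, and it is very large. Unless P $=$ NP, the dependence on $1/\eps$ cannot be made polynomial. For arbitrary distributions, Theorem~\ref{th:general} gives a factor arbitrarily close to $(1-(N/(N+1))^N)^{-1}$. We also show that $2+\Delta$ is tight for the greedy policy, so a change of policy is necessary.

Section~\ref{sec:model} states the model and Section~\ref{sec:scheme} proves the main result. Section~\ref{sec:special} verifies the tail condition in special cases, and Section~\ref{sec:general} treats arbitrary distributions.

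\section{Model Formulation}\label{sec:model}

Time is indexed by $t=0,1,2,\dots$. The service times $\sigma_1,\dots,\sigma_J$ are independent positive integers with means $\mu_j$. A job started at time $t$ occupies its server during $[t,t+\sigma_j)$ and earns $w_j(t+\sigma_j)$. At each time a policy may start waiting jobs on free servers, based on the completions seen so far. It may randomize and it may idle. We write $V^\pi$ for the expected reward of policy $\pi$ and $V^*$ for the optimum. We may assume $N\le J$.

\begin{assumption}\label{as:input}
Each $w_j$ is non-negative and non-increasing. There is a horizon $T$ such that $\mu_j\le T$ and $w_j(t)=w_j(T)$ for all $j$ and all $t\ge T$. The input lists the rational numbers $\mu_j$, $w_j(t)$ and $P(\sigma_j=t)$ for $t\le T$.
\end{assumption}

Assumption~\ref{as:input} is in force throughout. Service times may be unbounded. Every job earns at least $w_j(T)$ provided it is eventually run, so it suffices to prove our guarantees after subtracting $w_j(T)$ from $w_j$. Thus we take $w_j(T)=0$ and ignore jobs not started before $T$, which can be run at the end.

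Let $r_j(t)=E[w_j(t+\sigma_j)]$. This is non-increasing and vanishes for $t\ge T$. The start time $S_j$ of job $j$ is independent of $\sigma_j$, so
\[
V^\pi=E\Big[\sum_jr_j(S_j)\Big].
\]
We therefore credit $r_j(t)$ to a start of job $j$ at time $t$, and call $r_j(t)/\mu_j$ its \emph{rate}. The \emph{work} of a set of jobs is the sum of their means. A policy can \emph{simulate} a job by idling for an independently drawn service time. In this way it can follow another policy while omitting some of that policy's starts.

\begin{assumption}[Tail Condition]\label{as:tail}
For a fixed function $K:(0,1)\to[1,\infty)$ and every $\eta\in(0,1)$,
\[
\sum_j\xi_j(\eta)\le K(\eta),\qquad\text{where}\quad
\xi_j(\eta)=\Big(\frac{E[(\sigma_j-K(\eta)\mu_j)^+]}{\mu_j}-\eta\Big)^+ .
\]
\end{assumption}

In words, apart from a bounded total allowance, no job owes much of its mean to outcomes far above that mean.

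\subsection{A Hardness Result}

The following standard reduction limits what can be expected.

\begin{proposition}
Unless P $=$ NP, $V^*$ cannot be approximated within a factor $1+\eps$ in time polynomial in the input size and $1/\eps$, even for deterministic service times with $\Delta<2$.
\end{proposition}
\begin{proof}
In 3-Partition we are given $3N$ integers in $(d/4,d/2)$ with sum $Nd$, and ask whether they split into $N$ sets of sum $d$. This is NP-complete with $d$ in unary \cite{GJ}. Take the integers as service times and let $w_j(t)=\mathbf 1_{\{t\le d\}}$. Then $V^*=3N$ if a split exists, and $V^*\le3N-1$ otherwise.
\end{proof}

\section{An Approximation Scheme for Non-Preemptive Scheduling of Decaying Jobs}\label{sec:scheme}

\subsection{Sub-optimality of the Greedy Policy}

We first check that no improvement can come from a better analysis of the greedy policy.

\begin{example}[Greedy Tightness]
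Fix a rational $\Delta>1$ and a large integer $L$ such that $\Delta L$ is an integer. Take $N$ deterministic jobs of each of three kinds:
\[
\sigma=L+1,\ w(t)=L+2;\qquad
\sigma=L,\ w(t)=L\mathbf 1_{\{t\le L\}};\qquad
\sigma=\Delta L,\ w(t)=\Delta L\mathbf 1_{\{t\le L+\Delta L\}}.
\]
The greedy policy starts the first kind on every server and earns nothing afterwards. Running the second, third and first kinds in that order earns every reward. The ratio is $1+(L+\Delta L)/(L+2)$, which tends to $2+\Delta$.
\end{example}

For the rest of this section, $1/\eps$ is a sufficiently large power of two, and $O(\eps)$ hides only absolute constants.

\subsection{Many Servers}

Let $V^{LP}$ be the maximum of $\sum_j\sum_{t<T}r_j(t)x_{jt}$ over $x\ge0$, subject to
\begin{equation}\label{eq:lp}
\sum_tx_{jt}\le1\quad\text{for all }j,\qquad
\sum_j\sum_{s\le t}x_{js}P(\sigma_j>t-s)\le N\quad\text{for all }t<T.
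\end{equation}
For any policy, $x_{jt}=P(S_j=t)$ is feasible. Hence $V^{LP}\ge V^*$. The next lemma is the usual rounding argument.

\begin{lemma}[Many Servers]\label{lem:many}
If $N\ge\eps^{-3}$, a policy of value at least $(1-\eps)^2V^*$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Take an optimal $x$. Independently for each $j$, let $t_j=t$ with probability $(1-\eps)x_{jt}$, and $t_j=\infty$ otherwise. Start $j$ at time $t_j$ if a server is free. Given $t_j=t$, this fails only if at least $N$ other jobs $i$ satisfy $t_i\le t<t_i+\sigma_i$. Their number is a sum of independent indicators with mean at most $(1-\eps)N$. By Chebyshev's inequality, it reaches $N$ with probability at most $1/(\eps^2N)\le\eps$.
\end{proof}

From here until Theorem~\ref{th:main}, assume that $N<\eps^{-3}$, that $V^*>0$, and that Assumption~\ref{as:tail} holds.

\subsection{Workloads and Time Scales}

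The tail condition is used only to compare work with elapsed time. List the starts made by a policy in order of time, breaking ties by server, and reveal each service time just after its start. Call a set of starts \emph{predictable} if the membership of each start is determined before its own service time is revealed.

\begin{lemma}[Workload]\label{lem:work}
Consider a predictable set of starts, of jobs $j_1,\dots,j_\nu$ in this order, with work $X$. Let $0<\eta\le1/6$ and $m>0$.
\begin{enumerate}
\item[(a)] If all these jobs have mean at most $m$, then
\[
E\Big[\max_{k\le\nu}\Big|\sum_{i\le k}(\sigma_{j_i}-\mu_{j_i})\Big|\Big]\le3\eta E[X]+2K(\eta)m/\eta .
\]
\item[(b)] If, in addition, a random variable $Y$ satisfies $\sum_{i<\nu}\sigma_{j_i}\le Y$, then
\[
E[(X-Y)^+]\le6\eta E[Y]+6K(\eta)m/\eta .
\]
\item[(c)] If instead all these jobs have mean at least $m$ and start within an interval of length $h$, then $E[\nu]\le2Nh/m+3NK(1/4)$.
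\end{enumerate}
The same bounds hold conditionally on any history that precedes these starts.
\end{lemma}
\begin{proof}
(a) Write $K=K(\eta)$ and $A_j=\min(\sigma_j,K\mu_j)$. For the selected jobs, $E[A_j^2]\le K\mu_j^2\le Km\mu_j$. The partial sums of the centered $A_j$ form a martingale. By Doob's $L^2$ inequality, their maximum modulus has expectation at most $2\sqrt{KmE[X]}\le\eta E[X]+Km/\eta$. Also $E[\sigma_j-A_j]\le(\eta+\xi_j(\eta))\mu_j$ and the jobs are distinct. So the centered remainders contribute at most $2\eta E[X]+2Km$.

(b) The quantity $X-Y$ is at most $m$ plus the maximum in (a). Thus $E[(X-Y)^+]\le3\eta E[X]+3Km/\eta$. Now use $E[X]\le E[Y]+E[(X-Y)^+]$ and $3\eta\le1/2$.

(c) Write $K=K(1/4)$. If $\mu_j\ge m$, then
\[
E[\min(\sigma_j,Km)]\ge\frac m{\mu_j}E[\min(\sigma_j,K\mu_j)]\ge m\big(\tfrac34-\xi_j(\tfrac14)\big).
\]
On each server, the values $\min(\sigma_j,Km)$ of the selected jobs sum to at most $h+Km$. Therefore $m(\frac34E[\nu]-K)\le N(h+Km)$, which gives the claim.

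Conditioning on an earlier history leaves the laws of the unstarted jobs unchanged.
\end{proof}

Next we attach a time scale to each rate $\rho>0$. It is the first time $t$ at which the jobs that still have rate $\rho$ or more amount to at most $t$ units of work:
\[
W(t,\rho)=\sum_{j:\,r_j(t)\ge\rho\mu_j}\mu_j,\qquad
\tau(\rho)=\min\{t\in\{0,1,\dots\}:W(t,\rho)\le t\}.
\]
The function $W$ is non-increasing in both arguments, and $\tau$ is non-increasing. The greedy policy shows that these scales are small in total, which gives us a budget for errors.

\begin{lemma}[Greedy Budget]\label{lem:budget}
$\int_0^\infty\tau(\rho)\,d\rho\le2V^*$.
\end{lemma}
\begin{proof}
Run the greedy policy on one server. The rates of its successive starts are non-increasing, so the starts of rate at least $\rho$ form an initial segment. Let $X_\rho$ be the work of this segment and $Y_\rho$ its duration. Then $E[Y_\rho]=E[X_\rho]$.

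At time $Y_\rho$ no waiting job has rate at least $\rho$, so $W(Y_\rho,\rho)\le X_\rho$. Hence $\tau(\rho)\le\max(Y_\rho,\lceil X_\rho\rceil)\le X_\rho+Y_\rho$, and so $\tau(\rho)\le2E[X_\rho]$. Finally, $\int_0^\infty X_\rho\,d\rho=\sum_jr_j(S_j)$, whose expectation is at most $V^*$.
\end{proof}

\subsection{The Batched System}\label{ssec:batched}

We now build a system in which short jobs are merged into fixed batches. It depends on two indices $s,u\in\{0,\dots,1/\eps-1\}$, and the algorithm will try every pair.

\paragraph{Bands.}
Let $\rho_{\max}=\max_jr_j(0)/\mu_j$, which is at most $V^*$. Put
\[
\Lambda=\eps^{-1/\eps},\qquad\rho_b=\rho_{\max}\,\eps^{-s}\Lambda^{-b}\quad(b\ge0).
\]
Let $B$ be the first index with $\rho_B\le\eps\rho_{\max}/(JT)$. Then $B=O(1+\log(JT))$. For $1\le b\le B$, \emph{band} $b$ is the interval of rates $(\rho_b,\eps\rho_{b-1}]$.

Put $\tau_0=0$, let $\tau_b$ be the least power of two that is at least $\max(\tau(\rho_b),2\tau_{b-1})$, and let $\beta_b=\rho_b\tau_b$. For $b\ge1$ we have $\rho_b<\rho_{\max}$, so $\tau(\rho_b)\ge1$ and $\tau_b\le2\tau(\rho_b)+2\tau_{b-1}$. Hence $\beta_b\le2\rho_b\tau(\rho_b)+\beta_{b-1}/2$. The intervals $(\rho_b/2,\rho_b]$ are disjoint, so Lemma~\ref{lem:budget} gives
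\begin{equation}\label{eq:budget}
\sum_{b=1}^B\beta_b\le4\sum_{b=1}^B\rho_b\tau(\rho_b)\le8\int_0^\infty\tau(\rho)\,d\rho\le16V^* .
\end{equation}

\paragraph{Copies.}
Replace job $j$ by \emph{copies} $(j,b)$, $1\le b\le B$, with independent service times distributed as $\sigma_j$. Let $f_{jb}(t)$ be the largest number of the form $\rho_b(1+\eps)^i$, $i=0,1,\dots$, that is at most $\min(r_j(t)/\mu_j,\eps\rho_{b-1})$, or $0$ if there is none. Starting copy $(j,b)$ at time $t$ earns $\mu_jf_{jb}(t)$. The function $f_{jb}$ is non-increasing and at most $\Lambda\rho_b$.

Call $(j,b)$ \emph{late} if $f_{jb}(\tau_b)>0$. The late copies of band $b$ have total work $W(\tau_b,\rho_b)\le\tau_b$. The other copies of band $b$ earn nothing from time $\tau_b$ on.

\begin{lemma}[Merging Copies]\label{lem:merge}
Any policy for the copies with value $v$ can be executed on the original jobs with value at least $v/(1+2\eps)$.
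\end{lemma}
\begin{proof}
Run job $j$ when its first copy is started, at time $S_j$, and simulate its other copies. Let $b$ be the smallest index for which $(j,b)$ earns a positive reward, if there is one. That reward lies between $\rho_b\mu_j$ and $r_j(S_j)$. The other copies together earn at most $\eps\mu_j(\rho_b+\rho_{b+1}+\cdots)\le2\eps\rho_b\mu_j$.
\end{proof}

\paragraph{Constants.}
Given $\theta\in(0,1]$, put
\[
\kappa=\frac1\eps\Big(\frac{2N}{\eps\theta}+3NK(1/4)\Big),\qquad
Z=1+\frac3\eps+2\Big(2+\frac1\eps\Big)(\kappa+N).
\]
Choose positive rational constants in the following order, with $D$ and $1/\gamma$ powers of two and $M$ and $G$ integers:
\begin{equation}\label{eq:const}
\begin{gathered}
D\ge\frac{4N\Lambda}{\eps^3},\qquad
\gamma\le\frac{\eps}{N\Lambda Z},\qquad
(1-\eps)^M\le\frac{\eps^2\gamma}2,\qquad
\delta\le\frac{\eps^3\gamma}{ND^2},\qquad
\eta\le\frac{\eps^3\gamma}{8N\Lambda M},\\
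G\ge(2+\log_{1+\eps}\Lambda)^{D/\gamma+\Lambda/\delta+2},\qquad
\theta'\le\frac{\eta^2\gamma}{6D^2G\max(K(\eta),K(1/6))} .
\end{gathered}
\end{equation}
This defines a map $\theta\mapsto\theta'<\theta$. Iterate it from $\theta_0=1$ to get $\theta_0>\theta_1>\cdots$. From now on $\theta=\theta_u$ and $\theta'=\theta_{u+1}$, with the corresponding constants. As $N<\eps^{-3}$, all of them range over a finite set that depends only on $\eps$ and $K$.

Copy $(j,b)$ is \emph{large} if $\mu_j>\theta\tau_b$ and \emph{small} if $\mu_j\le\theta'\tau_b$. All other copies are discarded.

\paragraph{Types.}
Let $F_b(t)$ be the sum of $\mu_jf_{jb}(t)$ over the late copies of band $b$. It is non-increasing and at most $\Lambda\beta_b$. The \emph{test times} of band $b$ are:
\begin{itemize}
\item the integers in $[0,\tau_b]$ that are multiples of $\gamma\tau_b/D$, which include $\tau_b$;
\item for each integer $1\le k\le\Lambda/\delta$, the last time $t$ with $F_b(t)\ge k\delta\beta_b$, if there is one;
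\item the time $\infty$, at which all rewards are $0$.
\end{itemize}
Two small copies of band $b$ have the same \emph{type} if their functions $f_{jb}$ agree at every test time. Each band has at most $G$ types, and the copies of one type are either all late or all not late. Copies of one type are nearly interchangeable, in the following sense.

\begin{lemma}[Exchange]\label{lem:exchange}
Let the integer $a\ge0$ be at least $\tau_b$ or a multiple of $\gamma\tau_b/D$. Let $a^+$ be the first test time of band $b$ with $a^+\ge a$. Then
\[
\sum_j\mu_j\big(f_{jb}(a)-f_{jb}(a^+)\big)\le\delta\beta_b .
\]
\end{lemma}
\begin{proof}
If $a\le\tau_b$, then $a^+=a$. Otherwise only late copies contribute, and the sum is $F_b(a)-F_b(a^+)$. Let $k=\lfloor F_b(a)/(\delta\beta_b)\rfloor$. The choice of test times gives $F_b(a^+)\ge k\delta\beta_b$.
\end{proof}

\paragraph{Items.}
Split each type of band $b$ greedily into ordered \emph{batches} of work at most $2\theta'\tau_b$, so that all but at most one have work at least $\theta'\tau_b$. An \emph{item} is a batch or a large copy.

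In the \emph{batched system}, a policy starts items, each at most once. The copies of a batch run consecutively on one server, each earning the reward for its own start time. The policy sees only when an item completes. Thus an item behaves as a single job, whose service time distribution and expected reward up to time $T$ can be computed by convolution.

\subsection{Imitating the Optimal Policy}\label{ssec:imitate}

We construct a near-optimal policy for the batched system that starts few items. It serves only as a witness and need not be efficient. It maintains a \emph{virtual run} of an optimal deterministic policy on the original jobs. Large jobs are run in step with the virtual run. Small jobs are replaced by batches, which are run slightly ahead of it. At random moments, all that is left of one band is cleared at once.

\paragraph{The virtual run.}
Let $U_1,\dots,U_J$ be independent and uniform on $(0,1]$, and let $q_j(p)=\min\{t\ge1:P(\sigma_j>t)<p\}$. Then $q_j$ is non-increasing and $q_j(U_j)$ is distributed as $\sigma_j$. The virtual run uses the service times $q_j(U_j)$. When applying Lemma~\ref{lem:work} to it, we reveal $U_j$ just after job $j$ starts.

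A virtual start of job $j$ at time $t$ has \emph{label} $c$ if its rate lies in band $c$ and the copy $(j,c)$ was not discarded. We then identify the start with this copy, and define its \emph{worth} as $\mu_jf_{jc}(t)$. Other starts have worth $0$. Let $\Omega$ be the total worth, so that $E[\Omega]\le V^*$.

The gaps $(\eps\rho_b,\rho_b]$ are disjoint as $b$ and $s$ vary. So for some $s$, the starts with rate in a gap earn at most $\eps V^*$ in expectation. The starts of rate at most $\rho_B$ earn at most $\rho_BJT\le\eps V^*$. The intervals $(\theta_{u+1},\theta_u]$ are disjoint, so for some $u$ the discarded copies account for at most $\eps V^*$. Rounding the rates loses at most a fraction $\eps$. We fix these $s$ and $u$, and obtain
\begin{equation}\label{eq:worth}
E[\Omega]\ge(1-4\eps)V^* .
\end{equation}

\paragraph{Phases and windows.}
Time is divided into phases $b=1,\dots,B$, where phase $b$ is $[e_{b-1},e_b)$ and $e_0=0$. Phase $b$ contains disjoint \emph{windows} of length $h_b=\tau_b/\eps$. These are defined, in order of time, together with certain \emph{kept} virtual starts. A kept start \emph{holds} its server throughout its virtual service interval.
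\begin{itemize}
\item The first window opens at time $0$. After a window ends, the next opens as soon as some server is not held by an earlier start.
\item When a window opens, an independent coin makes it a \emph{clearing} window with probability $\eps$, and an \emph{ordinary} window otherwise. A phase ends when its first clearing window ends.
\item A virtual start of job $j$ in an ordinary window of phase $b$ is kept if it has a label $c\ge b$, the copy $(j,c)$ is large, and $U_j\le1-\eps$.
\end{itemize}
The number of windows in a phase is geometric with mean $1/\eps$. Between windows every server is held. In particular, every virtual start before $e_B$ lies in a window.

\paragraph{Checks and cuts.}
Suppose that job $j$ is kept at time $t$. Define $I_j\ge1$ by $(1-\eps)^{I_j+1}<U_j\le(1-\eps)^{I_j}$. The \emph{checks} of $j$ are the times $t+q_j((1-\eps)^i)$, $1\le i\le I_j$. We couple the real service time of the corresponding large copy to be $q_j(U_j/(1-\eps))$. Given that the job is kept, this has the correct distribution, and
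\begin{equation}\label{eq:notice}
q_j\big(U_j/(1-\eps)\big)\le q_j\big((1-\eps)^{I_j}\big)\le q_j(U_j).
\end{equation}
So the real copy completes by the last check, and the virtual job does not complete before the last check. This advance notice is what lets us run ahead of the virtual run. A \emph{cut} is the start time, a check, or the virtual completion time of a kept job.

\paragraph{Cells.}
Band $c$ is \emph{active} in phase $b$ if $c\ge b$ and $\tau_c\le D\tau_b$. At most $D$ bands are active. Their small copies have mean at most $\theta'D\tau_b$, which is less than $\ell_b:=\gamma\tau_b$. If $\ell_b<1$, there are no such copies and we define no cells in phase $b$.

Otherwise $\ell_b$ is an integer, and its multiples divide each ordinary window of phase $b$ into at most $2/(\eps\gamma)$ \emph{cells}, of which the first and last may be short. A full cell $[a,a+\ell_b)$ is \emph{good} if its window is among the first $M$ of the phase, and $[a-\ell_b,a+\ell_b)$ lies in that window and contains no cut. Each server is then held either throughout this double interval or nowhere in it. All other cells are \emph{bad}.

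\paragraph{The plan.}
We reserve intervals on the servers and assign items to them, in order of time, by three rules.
\begin{enumerate}
\item[(R1)] For each kept start, reserve its server for its virtual service interval, and assign its large copy.
\item[(R2)] For each good cell $[a,a+\ell_b)$ and each server not held in it, reserve $[a-\ell_b,a)$ on that server. For each type $g$ of an active band, let $v_g$ be the work of the virtual starts of type $g$ on that server in the cell. Put $X=\sum_gv_g$ and $\lambda=\min(1,\ell_b/X)$. For each $g$, assign unassigned batches of type $g$, one at a time, for as long as their total work stays at most $(1-\eps)\lambda v_g$.
\item[(R3)] Reserve the clearing window of phase $b$ on one server that is not held. Assign all unassigned items of band $b$ that consist of late copies.
\end{enumerate}
The reservations on each server are disjoint, and no item is assigned twice. An (R2) reservation has work at most $(1-\eps)\ell_b$, and an (R3) reservation has work at most $\tau_b=\eps h_b$.

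Rule (R2) never assigns more work of a type than the virtual starts that it replaces, and the virtual run starts each job at most once. So at least $v_g$ work of type $g$ is still unassigned when the rule is applied, and the work assigned is at least
\begin{equation}\label{eq:assigned}
(1-\eps)\lambda v_g-2\theta'D\tau_b .
\end{equation}

The policy $\hat\pi$ acts at the beginning of each reservation. If the server is free, it runs the assigned items consecutively, even if they overrun the reservation. Otherwise it omits them. The plan depends only on the $U_j$ and the coins, and is not affected by omissions. The service times of the items assigned by (R2) and (R3) are independent of the $U_j$ and the coins.

\begin{lemma}[Non-anticipation]\label{lem:valid}
The rule $\hat\pi$ can be implemented as a policy for the batched system.
\end{lemma}
\begin{proof}
The policy draws the coins and the $U_j$ as they are needed, with one exception. For a start that is eligible to be kept, it first draws only whether $U_j\le1-\eps$. If the start is kept and its copy is really run, the policy waits for the copy to complete and then draws $U_j$ from its conditional law given the observed service time. In all other cases it completes the draw itself. This reproduces the coupling, provided that no decision needs an undrawn value.

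At time $t$, an earlier kept job has an undrawn $U_j$ only if its real copy is still running. By \eqref{eq:notice}, its last check is then later than $t$. The policy therefore knows its checks up to time $t$ and its first check after $t$, and knows that the virtual job does not complete before that check. So the policy can compute the virtual run through time $t$, and onward up to the first cut after $t$.

This determines the (R1) and (R3) reservations that begin at $t$. It also determines whether $[t,t+2\ell_b)$ contains a cut and, if it does not, all virtual starts in that interval. This determines the (R2) reservations that begin at $t$.
\end{proof}

Because earlier bands have been cleared, the jobs kept in a phase are long on the time scale of that phase. So there are few cuts, however fine the cells are.

\begin{lemma}[Few Bad Cells]\label{lem:bad}
In each phase, the expected number of kept starts is at most $\kappa$ and the expected number of bad cells is at most $Z$.
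\end{lemma}
\begin{proof}
A job kept in phase $b$ has mean greater than $\theta\tau_b$. Apply Lemma~\ref{lem:work}(c) to all virtual starts with such a mean in one window, and multiply by the expected number $1/\eps$ of windows. This gives $\kappa$. At most $N$ jobs kept in earlier phases have a cut in phase $b$. So in expectation at most $\kappa+N$ jobs have a cut in the phase.

To count checks, fix $j$ and $i\ge1$, the coins, and all $U_k$ with $k\ne j$. For every $U_j\le(1-\eps)^i$, the virtual run and the windows opened before the $i$th check of $j$ are the same. So whether $j$ is kept and has its $i$th check in phase $b$ does not depend on $U_j$ within this range. Given that it does, this check is its last with probability $\eps$. The expected number of checks in the phase is therefore $1/\eps$ times the expected number of last checks. In all, the phase has at most $(2+1/\eps)(\kappa+N)$ cuts in expectation.

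Each cut spoils at most two cells, and the two ends of a window spoil at most three. The expected number of cells in windows after the $M$th is at most $\eps^{-1}(1-\eps)^M\cdot2/(\eps\gamma)\le1$. These contributions sum to at most $Z$.
\end{proof}

Define the \emph{planned reward} $\Pi$ by crediting each copy assigned by (R1) as if it started at the beginning of its reservation, and each copy assigned by (R2) or (R3) as if it started at the end of its reservation.

\begin{lemma}[Planned Reward]\label{lem:plan}
$E[\Pi]\ge(1-O(\eps))V^*$.
\end{lemma}
\begin{proof}
Every virtual start with a label $c$ falls under at least one of five cases. In each case we bound the worth that the plan fails to recover. Cases 2, 3 and 5 use the rewards of (R1), (R3) and (R2) respectively, so no planned reward is counted twice.

\emph{Case 1: starts in a clearing window.} The coin of a window is independent of the position of the window and of the virtual run. The expected worth of these starts is at most $\eps V^*$.

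\emph{Case 2: large starts in an ordinary window of a phase $b\le c$.} Given its past, such a start is kept with probability $1-\eps$, and (R1) then recovers its worth. The expected loss is at most $\eps V^*$.

\emph{Case 3: starts at or after time $e_c$.} Since $e_c\ge\tau_c$, these are late copies. Each large one is assigned by (R3) in phase $c$ and is credited at least its worth. For each type, (R3) assigns at least as much work as the small starts of that type in this case, because (R2) has assigned no more work than the earlier virtual starts of the type. Copies of one type have the same rate at the test time $e_c^+$. By monotonicity and Lemma~\ref{lem:exchange} with $a=e_c$, the loss in band $c$ is at most $\delta\beta_c\le\eps\beta_c$.

\emph{Case 4: small starts in a phase $b$ with $\tau_c>D\tau_b$.} We give these up. Fix $c$ and a server, and let $X$ be the work of these starts on it. Let $Y$ be the total length of the windows in the phases concerned, which form an initial segment of the phases. Since $\tau_b$ at least doubles from one phase to the next,
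\[
E[Y]=\sum_{b:\,D\tau_b<\tau_c}\frac{\tau_b}{\eps^2}\le\frac{2\tau_c}{\eps^2D}.
\]
A server that is running a small virtual job is not held. So the virtual service intervals of these starts, except possibly the last, lie inside those windows. Lemma~\ref{lem:work}(b), with parameter $1/6$, gives $E[X]\le2E[Y]+36K(1/6)\theta'\tau_c$. We multiply by the largest rate $\Lambda\rho_c$ and sum over the servers. By \eqref{eq:const}, the expected loss in band $c$ is at most $2\eps\beta_c$.

\emph{Case 5: small starts in an ordinary window of a phase $b$ in which $c$ is active.} Fix a cell of phase $b$ and a server. Let $X$ be the work and $\omega$ the worth of these starts there, over all active bands. Their rates are at most $\Lambda\rho_b$. By Lemma~\ref{lem:work}(b), conditionally on the history at the opening of the window,
\begin{equation}\label{eq:excess}
E[(X-\ell_b)^+]\le6\eta\ell_b+6K(\eta)\theta'D\tau_b/\eta\le7\eta\ell_b .
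\end{equation}
We do not condition here on whether the cell is good.

If the cell is bad, the loss is at most $\Lambda\rho_b(\ell_b+(X-\ell_b)^+)$.

Suppose that it is good, with left end $a$. A held server has no starts in the cell, so assume that the server is not held. For every active $c$, the number $D\tau_b/\tau_c$ is an integer, so $a$ is a multiple of $\gamma\tau_c/D$. Let $f_g$ be the common rate of type $g$ at the test time $a^+$ of its band. Apply Lemma~\ref{lem:exchange} to the at most $D$ active bands, each of which has $\beta_c\le D\beta_b$. This gives $\sum_gv_gf_g\ge\omega-\delta D^2\beta_b$. There are at most $DG$ active types, and $(1-\lambda)X=(X-\ell_b)^+$. By \eqref{eq:assigned}, the planned reward of the reservation is at least
\[
(1-\eps)\omega-\delta D^2\beta_b-\Lambda\rho_b\big((X-\ell_b)^++2\theta'D^2G\tau_b\big).
\]

The terms $\eps\omega$ sum to at most $\eps V^*$ in expectation over all phases. Phase $b$ has at most $2/(\eps^2\gamma)$ cells in expectation. By Lemma~\ref{lem:bad}, \eqref{eq:excess} and \eqref{eq:const}, its remaining expected loss is at most
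\[
N\beta_b\Big[\Lambda\gamma Z+\frac2{\eps^2\gamma}\big(7\Lambda\eta\gamma+\delta D^2+2\Lambda\theta'D^2G\big)\Big]\le6\eps\beta_b .
\]

Adding the five cases gives $E[\Pi]\ge E[\Omega]-3\eps V^*-9\eps\sum_b\beta_b$. Now apply \eqref{eq:budget} and \eqref{eq:worth}.
\end{proof}

It remains to show that the plan is mostly carried out. Some reservation may well overrun, since there are many of them. What matters is that any given time is unlikely to be affected.

\begin{lemma}[Overruns]\label{lem:overrun}
The expected reward of $\hat\pi$ is at least $(1-6\eps)E[\Pi]$.
\end{lemma}
\begin{proof}
Condition on the $U_j$ and the coins, which fixes the plan. For an (R2) or (R3) reservation $z$, let $a_z$ be its beginning and $Y_z$ the total service time of its items, whether or not they are run. Let $\mathcal E_t$ be the event that some such reservation ends by time $t$ and has $a_z+Y_z>t$. We claim that $P(\mathcal E_t)\le3\eps$ for every $t$.

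Let $d$ be the last phase that has ended by time $t$, or $0$ if there is none. The (R3) reservation of a phase $b\le d$ has $t-a_z\ge h_d$ and $E[Y_z]\le\tau_b$. By Markov's inequality, these reservations contribute at most $\sum_{b\le d}\tau_b/h_d\le2\eps$.

An (R2) reservation of phase $b$ contains copies from at most $D$ bands, and copies in one band come from distinct jobs. Applying Lemma~\ref{lem:work}(a) to each band gives
\[
E[(Y_z-(1-\eps)\ell_b)^+]\le3\eta\ell_b+2K(\eta)\theta'D^2\tau_b/\eta\le4\eta\ell_b .
\]
If $b\le d$, the clearing window of phase $d$ lies between this reservation and $t$. Then $t-a_z\ge\ell_b+h_d$, and $P(a_z+Y_z>t)\le4\eta\ell_b/h_d\le4\eta\,2^{b-d}$. If $b=d+1$, then $t-a_z\ge\ell_b$ and the probability is at most $4\eta/\eps$. A phase has at most $NM/(\eps\gamma)$ such reservations. So they contribute at most $\frac{NM}{\eps\gamma}(8\eta+4\eta/\eps)\le\eps$, which proves the claim.

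Now take any reservation $[a,a')$. By \eqref{eq:notice}, items assigned by (R1) never overrun. So outside $\mathcal E_a$ the server is free at time $a$, and the assigned items are run. For (R2) and (R3), outside $\mathcal E_a\cup\mathcal E_{a'}$ all assigned copies also start before $a'$. Each reservation therefore earns at least its planned reward with probability at least $1-6\eps$.
\end{proof}

\subsection{The Batched Policy is a $(1+\eps)$-Approximation}

We can now prove the main result. Since $\hat\pi$ starts few items, a short record of colors can stand in for the set of used items.

\begin{theorem}\label{th:main}
Fix $\eps>0$ and a function $K$. For every instance that satisfies Assumptions~\ref{as:input} and~\ref{as:tail}, with any number of servers, all free at time $0$, one can compute a randomized policy $\pi$ with
\[
V^*\le(1+\eps)V^\pi .
\]
The computation is deterministic. Its running time is polynomial in $J$, $T$ and the bit length of the data, with a degree that depends only on $\eps$ and $K$.
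\end{theorem}
\begin{proof}
It suffices to obtain $V^\pi\ge(1-O(\eps))V^*$ and rescale $\eps$. By Lemma~\ref{lem:many} we may assume that $N<\eps^{-3}$.

By Lemmas~\ref{lem:valid}, \ref{lem:plan} and~\ref{lem:overrun}, for some $s$ and $u$ the batched system has a policy $\hat\pi$ of value at least $(1-O(\eps))V^*$. We count its items in one phase. Rule (R1) assigns at most $\kappa$ in expectation. Each of the at most $NM/(\eps\gamma)$ reservations of kind (R2) receives at most $\gamma/\theta'+DG$. Rule (R3) assigns at most $1/\theta'+G$. So $\hat\pi$ starts at most $C_0B$ items in expectation, where $C_0$ depends only on $\eps$ and $K$.

Let $H=\lceil C_0B/\eps\rceil$, and stop $\hat\pi$ when it is about to start its $(H+1)$st item. This happens with probability at most $\eps$. Given the history at that moment, the expected reward of the remaining starts is at most the optimal value of the batched system, since a fresh policy could idle until then and simulate the items in progress. That value is at most $(1+2\eps)V^*$ by Lemma~\ref{lem:merge}. So stopping loses $O(\eps)V^*$.

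Let $C=\lceil H/\eps\rceil$. Number the at most $JB$ items, and take the least prime $p>\max(JB,C)$. Consider the $p(p-1)$ colorings
\[
i\mapsto((yi+y')\bmod p)\bmod C,\qquad 1\le y<p,\quad0\le y'<p .
\]
Two distinct items receive the same color in at most a fraction $1/C$ of them \cite{CW}. Choose one at random and follow the stopped policy, simulating each item whose color has already occurred in its run. The law of that run does not depend on the coloring, so each of its starts is omitted with probability at most $H/C\le\eps$. Hence, for some coloring, there is a policy of value at least $(1-O(\eps))V^*$ that starts at most one item of each color.

For a given coloring, the best such policy is found by backward induction. The state consists of the time $t\le T$, the set of colors used, and the item in progress on each server together with its start time. No item can be repeated, since its color would be. There are at most $(T+1)\,2^C(JBT+1)^N$ states, $(JB+1)^N$ actions in each state, and $2^N$ outcomes of each action. These numbers are polynomial, because $N<\eps^{-3}$ and $C$ is at most a constant times $1+\log(JT)$.

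Solve this dynamic program for every $s$, $u$ and coloring. Take the solution of largest value, and execute it on the original jobs by Lemma~\ref{lem:merge}.
\end{proof}

\section{Special Cases}\label{sec:special}

\subsection{Bounded $\Delta$}

Theorem~\ref{th:main} covers every class of instances on which $2+\Delta$ is bounded.

\begin{corollary}
For each fixed $\Delta_0$, the conclusion of Theorem~\ref{th:main} holds for the instances that satisfy Assumption~\ref{as:input} and have $\Delta\le\Delta_0$.
\end{corollary}
\begin{proof}
Let $x=2E[\max_j\sigma_j]$. On every sample path,
\[
\sum_j(\sigma_j-x)^+\mathbf 1_{\{\sigma_i\le x\text{ for all }i\ne j\}}\le\max_j\sigma_j .
\]
The $j$th indicator is independent of $\sigma_j$, and has mean at least $1/2$ by Markov's inequality. Hence $\sum_jE[(\sigma_j-x)^+]\le x$. Since $x\le2\Delta_0\mu_j$ for every $j$, Assumption~\ref{as:tail} holds with $K\equiv2\Delta_0$.
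\end{proof}

\subsection{Bounded Variability}

No relation between the means of different jobs is needed if each job is well behaved on its own scale. A bound on the coefficient of variation is a common hypothesis of this kind in stochastic scheduling \cite{MSU}.

\begin{corollary}
The conclusion of Theorem~\ref{th:main} holds, with no bound on $\Delta$, for the instances that satisfy Assumption~\ref{as:input} and in which every $\sigma_j/\mu_j$ belongs to a fixed uniformly integrable family. In particular, it holds if $E[\sigma_j^2]\le c\mu_j^2$ for all $j$ and a fixed $c$.
\end{corollary}
\begin{proof}
Uniform integrability provides $K(\eta)$ with $E[(\sigma_j/\mu_j-K(\eta))^+]\le\eta$, so every $\xi_j(\eta)$ is $0$. Under the moment bound we may take $K(\eta)=\max(1,c/(4\eta))$, because $(y-K)^+\le y^2/(4K)$.
\end{proof}

Deterministic service times have $c=1$. Geometric service times, which are used in the experiments of \cite{CB}, have $c=2$.

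\section{Arbitrary Service Times}\label{sec:general}

Without the tail condition we can still remove $\Delta$ from the guarantee. We run Ma's rounding \cite{Ma} independently on each server. Each server asks for any given job only rarely, which lets it be busier than it could be alone. Conflicts between servers are settled in favor of the earliest request.

\begin{theorem}\label{th:general}
Let $c_N=1-(N/(N+1))^N$. For every $\eps>0$ and every instance that satisfies Assumption~\ref{as:input}, with all servers free at time $0$, there is a randomized policy $\pi$ with $V^\pi\ge(1-\eps)c_NV^*$. It runs in time polynomial in the input size and $1/\eps$.
\end{theorem}
\begin{proof}
Assume that $\eps<1/2$. Let $x$ be an optimal solution of \eqref{eq:lp}, and put $z_t=\sum_jx_{jt}$. We first define a \emph{request process} for one server. At each time $t$ with $z_t>0$, it draws a job $j$ with probability $x_{jt}/z_t$. If the process is free and has not yet requested $j$, it requests $j$ with a probability $\alpha_{jt}$ fixed below. It is then busy for a fresh sample of $\sigma_j$.

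Let $\phi_{jt}$ be the probability that at time $t$ the process is free and has not yet requested $j$. It requests $j$ at time $t$ with probability $p_{jt}=\alpha_{jt}\phi_{jt}x_{jt}/z_t$, or $0$ if $z_t=0$. We choose the $\alpha_{jt}$ in order of $t$ so that
\begin{equation}\label{eq:marginal}
(1-2\eps)\frac{x_{jt}}{N+1}\le p_{jt}\le(1-\eps)\frac{x_{jt}}{N+1}.
\end{equation}
If this holds before time $t$, then \eqref{eq:lp} and a union bound give
\[
\phi_{jt}\ge1-(1-\eps)\frac{(N-z_t)+1}{N+1}=\eps+(1-\eps)\frac{z_t}{N+1}.
\]
Simulate the process up to time $t$ a total of $O(\eps^{-4}\log(JT/\eps))$ times, and let $\hat\phi_{jt}$ be the empirical estimate of $\phi_{jt}$ plus $\eps^2/2$. By Hoeffding's inequality, $\phi_{jt}\le\hat\phi_{jt}\le\phi_{jt}+\eps^2\le(1+\eps)\phi_{jt}$, except with probability $\eps/(JT)$. Put
\[
\alpha_{jt}=\min\Big(1,\frac{(1-\eps)z_t}{(N+1)\hat\phi_{jt}}\Big).
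\]
When the estimate is accurate, the second term is at most $1$ and \eqref{eq:marginal} holds at time $t$. So \eqref{eq:marginal} holds throughout with probability at least $1-\eps$. Fix such values of the $\alpha_{jt}$.

Run one request process on each server. The first request for a job, with ties broken by server, really starts it. Later requests are simulated. Every request sees a fresh service time in either case, so the $N$ processes are independent. With $X_j(t)=\sum_{s\le t}x_{js}\le1$, concavity gives
\[
P(S_j\le t)\ge1-\Big(1-\frac{(1-2\eps)X_j(t)}{N+1}\Big)^N\ge(1-2\eps)c_NX_j(t).
\]
Multiply by $r_j(t)-r_j(t+1)\ge0$ and sum over $j$ and $t<T$. Allowing for inaccurate estimates, we get $V^\pi\ge(1-\eps)(1-2\eps)c_NV^{LP}$. Rescaling $\eps$ completes the proof.
\end{proof}

The factor $1/c_N$ equals $2$ for $N=1$, which is Ma's guarantee. It equals $9/5$ for $N=2$ and decreases with $N$. For large $N$, Lemma~\ref{lem:many} is stronger, and it too needs no tail condition.

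\section{Conclusion}

The factor $2+\Delta$ is the true worst case of the greedy policy, but it does not reflect the difficulty of the problem. If $\Delta$ is bounded, or if each service time has bounded variability relative to its own mean, then any fixed accuracy can be reached in time polynomial in the number of jobs and the horizon, on any number of servers.

Three questions remain. We do not know whether the tail condition can be removed from Theorem~\ref{th:main}; our proof needs batches of short jobs to have predictable durations. We do not know whether the running time can be made polynomial in $\log T$ for succinctly described instances. Finally, the constants in \eqref{eq:const} rule out direct use of the scheme, and a practical policy with a comparable guarantee would be of interest.

\end{document}
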